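# Estimation of Spectral Troughs via Wavelet Methods for non-Gaussian Time Series under Cumulant Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a spectral density $f$ of Hölder smoothness $m$ can be estimated from $T$ observations at a frequency where its local level is at most $y\le 1$. For $m\le2$ this level is the value of $f$ up to a factor two; for $m>2$ it includes a flatness requirement. The time series is only assumed to have cumulant sums of order $k$ bounded by $C^k(k!)^{1+\gamma}$, a condition under which wavelet estimators are known to attain the Gaussian $L_2$-rates for every $\gamma$. We show that this agreement with the Gaussian case can fail in troughs by a power of $T$. The minimax error is of exact order $\min\{y,\ (y^2/T)^{m/(2m+1)}+\rho_T(y)\}$. If $\gamma=0$, this holds for all $y$ with $\rho_T(y)=(y/T)^{1/2}\log(e+1/y)$. If $\gamma>0$, it holds for $y\ge T^{-1+\epsilon}$ with $\rho_T(y)=\min\{T^{-1/2},\,y(Ty)^{-1/(2+4\gamma)}\}$. The term $\rho_T$ is absent for Gaussian series. For $y\ge T^{-\min(m,1)+\epsilon}$, a wavelet thresholding scheme attains these rates up to logarithmic factors without knowledge of $y$ or $\gamma$, and with only an upper bound for $m$.

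*Mathematics Subject Classification.* Primary 62M15; Secondary 62G05, 62C20, 60E10.

*Key words and phrases.* Spectral troughs, local minimax rates, cumulants, Marcinkiewicz theorem, wavelet thresholding.

*Short title.* Estimation of spectral troughs.

## 1. Introduction

The subject of this paper is the estimation of a spectral density $f$ in its troughs, that is, at frequencies where $f$ is small. Troughs are produced by differencing, seasonal adjustment and notch filtering, and they matter for every procedure that works with $\log f$ or $1/f$. Leakage from other frequencies can be controlled by a data taper, see Dahlhaus (1990). For a Gaussian series the remaining noise of the periodogram is proportional to $f$, so that small values are estimated with small errors. Ray and Schmidt-Hieber (2016) made this precise in the model

$$dY_t=2^{-1/2}\log f(t)\,dt+T^{-1/2}\,dW_t ,$$

which is an idealized form of Gaussian spectral estimation, cf. Golubev, Nussbaum and Zhou (2010). For functions of smoothness $m$ that obey a flatness condition they found, up to subpolynomial factors, the rate

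$$\min\{y,\ g_T(y)\},\qquad g_T(y)=(y^2/T)^{m/(2m+1)}, \tag{1.1}$$

at a point where $f=y$. Rates of this kind for probability densities are due to Patschkowski and Rohde (2016).

Neumann (1996) carried wavelet thresholding over to non-Gaussian series whose cumulant sums of order $k$ are at most $C^k(k!)^{1+\gamma}$. He obtained the Gaussian $L_2$-rates, and $\gamma$ appears in none of them. His analysis works on the noise scale $T^{-1/2}$. Empirical wavelet coefficients with a smaller standard deviation are left out of his Theorem 4.1 and topped up with artificial noise in his Theorem 4.2. His Lemma 6.1 on data-driven thresholds takes $f$ to be bounded away from zero.

We ask what happens in the part of the spectrum that is set aside in this way. Does the cumulant condition force the non-Gaussian noise to become small together with $f$, and is (1.1) still attainable? For a linear process the relevant part of the trispectrum is a multiple of $f(\lambda)f(\lambda')$. The cumulant condition, on the face of it, only says that the trispectrum is bounded.

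It turns out that $g_T$ in (1.1) has to be replaced by $g_T+\rho_T$, where

$$\rho_T(y)=\begin{cases}(y/T)^{1/2}\log(e+1/y),&\gamma=0,\\[2pt] \min\{T^{-1/2},\ y\,(Ty)^{-1/(2+4\gamma)}\},&\gamma>0.\end{cases} \tag{1.2}$$

We prove matching upper and lower bounds over the Hölder classes of Section 4, for all $y\le1$ if $\gamma=0$ and for $T^{-1+\epsilon}\le y\le1$ if $\gamma>0$. Thus the growth of the cumulants of very high order enters the exponent of the rate of convergence. To our knowledge, local rates under such a condition have not been determined before.

The upper bounds rest on the fact that a random variable with small variance and controlled high-order cumulants cannot have a large fourth cumulant. This is a quantitative form of the theorem of Marcinkiewicz (1939), whose use in normal approximation goes back to Janson (1988). Quantitative versions for analytic cumulant generating functions, which is our case $\gamma=0$, were given by Michelen and Sahasrabudhe (2019), Eremenko and Fryntov (2021) and Dinh *et al.* (2021). We need in addition a version for divergent cumulant series, and a way to pass from linear to quadratic forms. The lower bounds of order $\rho_T$ come from strictly stationary white noise processes.

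Section 2 fixes the notation. In Section 3 we bound the non-Gaussian noise of the empirical coefficients in terms of the local size of $f$. The minimax rates are stated in Section 4, and Section 5 gives a data-driven estimator. Section 6 collects some remarks, and all proofs are in Section 7.

## 2. Basic tools

We observe $\underline X=(X_1,\dots,X_T)'$ from a real, centered, wide-sense stationary process with covariances $c_k$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_kc_ke^{ik\omega}$. Functions of frequency are $2\pi$-periodic, and integrals extend over $\Pi=[-\pi,\pi]$. With $h_t=h(t/T)$ and $H_2=\sum_{t=1}^T h_t^2$, put

$$d_T(\lambda)=\sum_{t=1}^Th_tX_te^{it\lambda},\qquad I_T(\lambda)=\frac{|d_T(\lambda)|^2}{2\pi H_2},\qquad J(w)=\int w(\lambda)I_T(\lambda)\,d\lambda .$$

To keep leakage out of the troughs we use a smooth taper.

(A1) $h$ is real, infinitely differentiable and compactly supported in $(0,1)$, with $|h|\le1$ and $h\not\equiv0$.

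Let $\phi_{j,k}$ and $\psi_{j,k}$, $k=1,\dots,2^j$, be the periodized orthonormal scaling functions and wavelets on $\Pi$ generated by $\phi$ and $\psi$, see Daubechies (1992, Section 9.3). For an integer $r\ge1$ we assume

(A2) $\phi$ and $\psi$ are bounded and compactly supported, and $\int\psi(t)t^k\,dt=0$ for $0\le k\le r$.

The empirical coefficients are $\tilde\alpha_k=J(\phi_{l,k})$ and $\tilde\alpha_{j,k}=J(\psi_{j,k})$. The linear estimator of resolution $j\ge l$ is

$$\tilde f_j(\omega)=\sum_k\tilde\alpha_k\phi_{l,k}(\omega)+\sum_{l\le i<j}\sum_k\tilde\alpha_{i,k}\psi_{i,k}(\omega)=J(K_j), \tag{2.1}$$

where $K_j(\lambda)=\sum_k\phi_{j,k}(\omega)\phi_{j,k}(\lambda)$. For some fixed $a\ge1$, this kernel is supported, modulo $2\pi$, in $B_j=[\omega-a2^{-j},\omega+a2^{-j}]$. We fix $l$ with $a2^{-l}<\pi$. Then $K_j=O(2^j)$, and $\int_{B_j}K_j\,p=p(\omega)$ for all polynomials $p$ of degree at most $r$.

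The letters $C$ and $c$ stand for positive constants that do not depend on $T$, $y$, $\omega$ or the particular process. We write $C_0$ for constants that depend only on the taper, the wavelet and $r$. All of them may change from line to line. Assertions that involve $T$ are meant for $T\ge C$, and $\epsilon\in(0,1)$ is arbitrary but fixed. Note that

$$\rho_T(y)\le\rho_T(ty)\le t\rho_T(y)\qquad\text{for } t\ge1 . \tag{2.2}$$

## 3. Cumulants at low spectral levels

The only restriction on the distribution of the process is the cumulant condition of Neumann (1996).

(A3) For some $\gamma\ge0$ and all $k\ge2$,
$$\sup_{t_1}\sum_{t_2,\dots,t_k}|cum(X_{t_1},\dots,X_{t_k})|\le C_1^k(k!)^{1+\gamma}.$$

Under (A3), a linear form in $\underline X$ with bounded weights has cumulants of order $O(T)$. The next lemma shows that such bounds improve by themselves when the variance is much smaller than $T$.

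**Lemma 3.1.** *Let $M\ge1$, $v>0$, $ES=0$, $var(S)\le v$, and $|cum_k(S)|\le M(k!)^{1+\gamma}$ for all $k\ge2$. Then*

$$|cum_k(S)|\le k!\,v\,(Cb)^{k-2}$$

*holds in each of the following cases:*

(i) *$\gamma=0$, $k\ge3$ and $b=\log(e+M/v)$, with an absolute constant $C$;*

(ii) *$\gamma>0$, $v\ge M^\epsilon$, $3\le k\le v^{1/(1+2\gamma)}$ and $b=v^{\gamma/(1+2\gamma)}$, with $C=C(\gamma,\epsilon)$.*

Part (i) is a variant of the estimates of Michelen and Sahasrabudhe (2019), and we prove it by their reflection argument. It has the following consequence for the cumulant spectra $f_k$, as defined in Brillinger (1975).

**Corollary 3.1.** *Let $\{X_t\}$ be strictly stationary and satisfy (A3) with $\gamma=0$. If $k\ge3$, $\lambda_1+\dots+\lambda_k=0$, $y>0$ and $\max_if(\lambda_i)\le y$, then*

$$|f_k(\lambda_1,\dots,\lambda_k)|\le C(k,C_1)\;y\,\log^{k-2}(e+1/y).$$

We shall see in Remark 4.1 that for $\gamma>0$ the trispectrum admits no bound that tends to zero with $y$.

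We turn to the quadratic forms $J(w)$, for bounded real $w$. The local size of $f$ is measured by the condition

$$f(\alpha)\le y\,(1+T|\alpha-\lambda|)^r\qquad\text{for all }\lambda\in supp(w)\text{ and all }\alpha . \tag{3.1}$$

Let $J^G(w)$ denote the statistic $J(w)$ computed from a Gaussian process with the same spectral density, and write $\|\xi\|_{(n)}=(E|\xi|^n)^{1/n}$.

**Proposition 3.1.** *Assume (A1), (A3) and (3.1).*

(i) *If $\gamma=0$ or $y\ge T^{-1+\epsilon}$, then*
$$|var(J(w))-var(J^G(w))|\le C\|w\|_1^2\,\rho_T^2(y).$$

(ii) *If $y\ge T^{-1+\epsilon}$ and $n$ is even with $2\le n\le3\log T$, then*
$$\|J(w)-EJ(w)\|_{(n)}\le C_0\,y\Big(\sqrt{n/T}\,\|w\|_2+(n/T)\|w\|_\infty\Big)+C\|w\|_1\,\rho_T(y)\log^2T .$$

(iii) *For $J^G(w)$, the bound in (ii) holds for all $y>0$ and without its last term.*

For the wavelet coefficient $\tilde\alpha_{j,k}$, the non-Gaussian part of the variance is therefore $O(2^{-j}\rho_T^2(y))$. This is the local form of the term $O(2^{-j}T^{-1})$ in Proposition 3.1 of Neumann (1996).

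## 4. Minimax rates in a trough

Let $m>0$, and let $m_0$ be the largest integer strictly below $m$. We assume

(A4) $|f^{(m_0)}(\lambda)-f^{(m_0)}(\lambda')|\le L|\lambda-\lambda'|^{m-m_0}$ for all real $\lambda,\lambda'$.

The *level* of $f$ at $\omega$ is defined as

$$y_f(\omega)=\sup_\lambda\{f(\lambda)-L|\lambda-\omega|^m\}.$$

For $m\le1$ it equals $f(\omega)$. For $1<m\le2$ it lies between $f(\omega)$ and $2f(\omega)$, because $f\ge0$ and $f(\omega+x)+f(\omega-x)\le2f(\omega)+L|x|^m$. For $m>2$ a low level also requires the trough to be flat, much as in Ray and Schmidt-Hieber (2016).

Fix $\omega$. Let $\mathcal P(y)$ be the class of processes that satisfy (A3), (A4) and $y_f(\omega)\le y$, and put

$$R_T(y)=\inf_{\hat f}\ \sup_{\mathcal P(y)}\ \big(E(\hat f-f(\omega))^2\big)^{1/2},$$

where the infimum is over all estimators based on $\underline X$. Let $R_T^G(y)$ be the same quantity for the Gaussian members of $\mathcal P(y)$.

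**Theorem 4.1.** *Let $m,L,C_1>0$. Uniformly in $\omega$ and in the stated range of $y$,*

(i) *$R_T^G(y)\asymp\min\{y,\ g_T(y)\}$ for $0<y\le1$;*

(ii) *if $\gamma=0$, then $R_T(y)\asymp\min\{y,\ g_T(y)+\rho_T(y)\}$ for $0<y\le1$;*

(iii) *if $\gamma>0$, then $R_T(y)\asymp\min\{y,\ g_T(y)+\rho_T(y)\}$ for $T^{-1+\epsilon}\le y\le1$, and the lower bound holds for all $0<y\le1$.*

Part (i) is the time series version of (1.1) and serves as the benchmark. The upper bounds are attained either by the estimator $0$ or by (2.1), with a resolution that does not depend on $\gamma$.

For illustration let $m=2$ and $y\ge T^{-1+\epsilon}$. The Gaussian rate is $y^{4/5}T^{-2/5}$. For $\gamma=0$ the rate is $y^{4/5}T^{-2/5}+(y/T)^{1/2}\log(e+1/y)$, and the second term takes over near $y=T^{-1/3}$. For $\gamma=1$ there are three regimes.

| level | $R_T(y)$ |
|---|---|
| $T^{-1/8}\le y\le1$ | $y^{4/5}T^{-2/5}$ |
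| $T^{-2/5}\le y\le T^{-1/8}$ | $T^{-1/2}$ |
| $T^{-1+\epsilon}\le y\le T^{-2/5}$ | $y^{5/6}T^{-1/6}$ |

In the middle regime a deeper trough brings no gain in accuracy.

The term $\rho_T$ has different sources in the two cases. For $\gamma=0$ it is caused by rare independent impulses. For $\gamma>0$ it is caused by a slowly drifting volatility. Let $\xi_t,\varepsilon_t$, $t\in\mathbb Z$, be independent standard normal variables, and define

$$G_t=T^{-1/2}\sum_{s=t-T+1}^t\xi_s,\qquad V_t=(R+G_t)_+,\qquad X_t=\sigma(\delta V_t)^{1/2}\varepsilon_t . \tag{4.1}$$

A Gaussian volatility would have no cumulants beyond the second, but a volatility must be nonnegative. The next lemma gives the price of the truncation.

**Lemma 4.1.** *There are absolute constants $R_0\ge1$ and $C$ such that, for all $R\ge R_0$, $T\ge1$ and $k\ge2$,*

$$\sum_{t_2,\dots,t_k\in\mathbb Z}\big|cum(V_{t_1},\dots,V_{t_k})-cum(G_{t_1},\dots,G_{t_k})\big|\le k!\,e^{-R^2/256}\,(C/R)^k\,T^{k-1}.$$

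**Remark 4.1.** Let $\gamma>0$ and $y=T^{-2\gamma/(1+4\gamma)}$. The proof of Theorem 4.1 shows that (4.1) belongs to $\mathcal P(y)$ for $\delta=T^{-1/2}$, $R=R_0y/\delta$ and a fixed small $\sigma$. As $T\to\infty$, the spectral density tends to zero uniformly. On the other hand, by Lemma 4.1 and (7.10) below,
$$(2\pi)^3f_4(0,0,0,0)=3\sigma^4\delta^2\sum_tcov(V_0,V_t)\longrightarrow3\sigma^4 .$$
Hence Corollary 3.1 fails for every $\gamma>0$.

## 5. Data-driven thresholding

The resolution used in Theorem 4.1 depends on $m$ and $y$. Thresholding each coefficient separately is not well suited to removing this dependence. A coarse wavelet reaches out of the trough, and the error made by shrinking its coefficient is not corrected at finer scales. We therefore threshold, at each scale, the whole difference between the linear estimator and the current estimate.

Let $\delta^{(s)}(x,\tau)=(|x|-\tau)_+\,sgn(x)$, and let $j_1$ be the largest integer with $2^{j_1}\le T/\log^2T$. For $l\le j\le j_1$ put

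$$\tilde y_j=\frac1{|B_j|}\int_{B_j}I_T(\lambda)\,d\lambda,\qquad s_j=\Big(\frac{2^j\log T}{T}\Big)^{1/2},\qquad\tau_j=\kappa\,s_j\,\tilde y_j .$$

Starting from $\hat f_{l-1}=0$, define

$$\hat f_j=\hat f_{j-1}+\delta^{(s)}\big(\tilde f_j(\omega)-\hat f_{j-1},\ \tau_j\big),\qquad\hat f(\omega)=\hat f_{j_1}. \tag{5.1}$$

This rule is a relative of the methods of Lepskii (1990) and Goldenshluger and Nemirovski (1997).

**Theorem 5.1.** *Assume (A1) and (A2). There is a constant $\kappa_0$, depending only on the taper, the wavelet and $r$, with the following property. For fixed $\kappa\ge\kappa_0$, $0<m\le r$, $\gamma\ge0$ and $L,C_1>0$,*

$$\sup_{\mathcal P(y)}\|\hat f(\omega)-f(\omega)\|_{(2)}\le C\Big\{\Big(\frac{y^2\log T}{T}\Big)^{m/(2m+1)}+\rho_T(y)\log^2T\Big\}$$

*holds uniformly in $\omega$ and $T^{-\min(m,1)+\epsilon}\le y\le1$. For the Gaussian members of $\mathcal P(y)$ the bound holds without the second term, for $T^{-m+\epsilon}\le y\le1$.*

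The thresholds are calibrated to the Gaussian part of the noise only. The bound for the non-Gaussian part is the same at all fine scales, and (5.1) does not accumulate errors over scales. This is why $\gamma$ need not be known.

## 6. Concluding remarks

1) Theorem 4.1 determines the range of levels that can be estimated with vanishing relative error. For Gaussian series, $R_T^G(y)=o(y)$ if and only if $T^my\to\infty$. For $\gamma=0$ and $m\ge1$, we have $R_T(y)=o(y)$ if and only if $Ty/\log^2T\to\infty$. Smoothness beyond $m=1$ does not widen this range.

2) There is no conflict with the results of Neumann (1996). They concern the global $L_2$-risk, for which errors of order $T^{-1/2}$ are negligible.

3) The lower bound of order $\rho_T$ for $\gamma=0$ uses independent observations, so that no mixing assumption can remove it. The processes (4.1) are $T$-dependent. The lower bound for $\gamma>0$ therefore concerns the class (A3), and not subclasses with a prescribed mixing rate.

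4) Two finer points are left open. For $\gamma>0$ and $T^{-1}\le y\le T^{-1+o(1)}$, our bounds give only $R_T(y)=T^{-1+o(1)}$. We also do not claim that the factor $\log^2T$ in Theorem 5.1 is necessary.

## 7. Proofs

**Proof of Lemma 3.1.** (i) The series $\Lambda(z)=\sum_{k\ge2}cum_k(S)z^k/k!$ converges for $|z|<1$, and $|\Lambda'(z)|\le3M$ for $|z|\le1/2$. The Taylor coefficients of $e^\Lambda$ are $ES^k/k!$, so that $Ee^{zS}=e^{\Lambda(z)}$ for $|z|<1$. Hence $U=\operatorname{Re}\Lambda$ satisfies $U(x+is)\le U(x)$.

As in [13] and [6], we compare $U$ with its reflection. Fix $0<\beta\le1/8$. On the rectangle $|x|\le1/4$, $0\le s\le\beta$, consider the harmonic function
$$W(x,s)=U(x+is)-U(x+i(2\beta-s)).$$
It is nonnegative for $s=0$ and vanishes for $s=\beta$. Moreover,
$$|W|\le6M(\beta-s)\le6M\beta\sin\frac{\pi(\beta-s)}{2\beta}.$$
Consequently
$$W(x,s)\ge-6M\beta\,\sin\frac{\pi(\beta-s)}{2\beta}\;\frac{\cosh(\pi x/(2\beta))}{\cosh(\pi/(8\beta))}$$
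holds on the boundary of the rectangle. Both sides are harmonic, so it holds inside as well. Dividing by $2(\beta-s)$ and letting $s\uparrow\beta$, we get
$$\operatorname{Im}\Lambda'(x+i\beta)\ge-10Me^{-\pi/(16\beta)}\qquad\text{for }|x|\le1/8 .$$

Choose $c\le\pi/32$ so small that $10e^{-\pi/(32\beta)}\le\beta$ for all $\beta\le c$, and put $R=c/\log(e+M/v)$. For $\beta\le R$ the last lower bound is at least $-v\beta$. Thus $F(z)=\Lambda'(z)+vz=\sum_{n\ge1}a_nz^n$ has real coefficients, and $\operatorname{Im}F\ge0$ on the upper half of the circle $|z|=R$. We conclude by the classical argument for typically real functions [17]. Since $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$,
$$|a_n|R^n=\frac2\pi\Big|\int_0^\pi\operatorname{Im}F(Re^{i\theta})\sin n\theta\,d\theta\Big|\le na_1R\le2nvR .$$
Since $a_{k-1}=cum_k(S)/(k-1)!$ for $k\ge3$, this proves (i).

(ii) Let $K$ be the smallest even integer with $K\ge v^{1/(1+2\gamma)}$. If $K$ is bounded, then so are $M$ and $k$, and the assertion is trivial. We may therefore take $K$ large.

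Put $p_k=cum_k(S)/k!$ and $P(z)=\sum_{k=2}^Kp_kz^k$. We may assume $P\not\equiv0$, and we define $R>0$ by $\sum_{k=2}^K|p_k|R^k=K$. Since $|p_k|\le KR^{-k}$ and $K^{1+2\gamma}\asymp v$, it is enough to show that

$$R\ge cK^{-\gamma}. \tag{7.1}$$

We first prove

$$\operatorname{Re}P(z)\le P(\operatorname{Re}z)+2\qquad\text{for }|z|\le e^{-3}R . \tag{7.2}$$

Let $e_K(w)=\sum_{k<K}w^k/k!$. For every complex $w$,

$$|e_K(w)|\le e_K(\operatorname{Re}w)+2e^K|w|^K/K! . \tag{7.3}$$

For $|w|\le K$ this follows from $|e^w-e_K(w)|\le e^K|w|^K/K!$, applied to $w$ and to $\operatorname{Re}w$. For $|w|>K$, both truncated exponentials are bounded in modulus by $K|w|^K/K!$.

Write $e^{P(z)}=\sum_k\mu_kz^k$. Then $|\mu_k|\le e^KR^{-k}$ for all $k$, and $\mu_k=ES^k/k!$ for $k\le K$. Since $K$ is even, we obtain for $|z|\le e^{-3}R$ that
$$|Ee_K(zS)-e^{P(z)}|\le2e^{-2K},\qquad E|zS|^K/K!\le e^{-2K}.$$
Taking expectations in (7.3) with $w=zS$ gives $|e^{P(z)}|\le e^{P(\operatorname{Re}z)}+6e^{-K}$. As $P(\operatorname{Re}z)\ge-K$, the right side is at most $7e^{P(\operatorname{Re}z)}$. This proves (7.2).

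In proving (7.1) we may suppose that $R\le K^{-\gamma}/2$. Fix an integer $d\ge3$ with $\gamma d\ge(1+2\gamma)/\epsilon$, so that $M\le K^{\gamma d}$. For $k\le K$, the bounds $M(k!)^\gamma R^k$ for $|p_k|R^k$ decrease at least by the factor $1/2$ at each step. Hence, for large $K$,
$$\sum_{d<k\le K}|p_k|R^k\le2M((d+1)!)^\gamma K^{-\gamma(d+1)}\le1 .$$
Let $q(z)=K^{-1}\sum_{k=2}^dp_kR^kz^k$. The absolute values of its coefficients have a sum in $[1/2,1]$. By (7.2), $\operatorname{Re}q(z)\le q(\operatorname{Re}z)+4/K$ for $|z|\le e^{-3}$.

We claim that for large $K$ these two properties force the coefficient of $z^2$ to be at least some $c(d)>0$ in modulus. Otherwise compactness yields a nonzero real polynomial $q$ whose lowest term is $\alpha z^k$ with $k\ge3$, and which satisfies $\operatorname{Re}q(z)\le q(\operatorname{Re}z)$ near $0$. Letting $z\to0$ along rays gives $\alpha(\cos k\theta-\cos^k\theta)\le0$ for all $\theta$. This is impossible, since the bracket is negative at $\theta=\pi/k$ and positive at $\theta=2\pi/k$.

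Therefore $vR^2/(2K)\ge c(d)$, and (7.1) follows from $v\le K^{1+2\gamma}$. □

For the upper bounds we may assume $C_1\ge1$. If $u\in\mathbb R^T$ satisfies

$$\max_t|u_t|\le1,\qquad var(u'\underline X)\le Ty, \tag{7.4}$$

then Lemma 3.1 applies to $S=u'\underline X/C_1$ with $M=T$ and $v=Ty$.

**Proof of Corollary 3.1.** Let $d(\lambda)=\sum_{t=1}^TX_te^{-it\lambda}$. Summability of the cumulants gives
$$T^{-1}E|d(\lambda_i)|^2\to2\pi f(\lambda_i),\qquad T^{-1}cum(d(\lambda_1),\dots,d(\lambda_k))\to(2\pi)^{k-1}f_k(\lambda_1,\dots,\lambda_k).$$
Split each $d(\lambda_i)$ into its real and imaginary parts and polarize. The joint cumulant becomes a linear combination, with coefficients depending only on $k$, of terms $cum_k(u'\underline X)$ in which $u$ satisfies (7.4) for large $T$. Now apply Lemma 3.1(i). □

**Proof of Proposition 3.1.** Since $I_T$ and $f$ are even, we may replace $w$ by its even part. This preserves (3.1) and does not increase any of the norms. Then $J(w)=\underline X'A\underline X/(2\pi H_2)$, where $A$ is the real symmetric matrix with entries $h_sh_t\int w(\lambda)e^{i(s-t)\lambda}d\lambda$. Let $\Sigma$ be the covariance matrix of $\underline X$. We begin with the Gaussian case.

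(iii) Differences of frequencies are reduced to $\Pi$. By (A1) and repeated summation by parts, $H(\lambda)=\sum_th_te^{it\lambda}$ satisfies

$$|H(\lambda)|\le C_0T(1+T|\lambda|)^{-r-4}, \tag{7.5}$$

and $H_2\asymp T$. Put
$$\Gamma(\lambda,\lambda')=\frac{E\,d_T(\lambda)\overline{d_T(\lambda')}}{2\pi H_2}=\frac1{2\pi H_2}\int H(\lambda-\alpha)\overline{H(\lambda'-\alpha)}f(\alpha)\,d\alpha .$$
From (3.1), (7.5) and $1+T|\lambda-\lambda'|\le(1+T|\lambda-\alpha|)(1+T|\lambda'-\alpha|)$ we get

$$|\Gamma(\lambda,\lambda')|\le C_0\,y\,(1+T|\lambda-\lambda'|)^{-2}\qquad\text{for }\lambda,\lambda'\in supp(w). \tag{7.6}$$

The variable $J^G(w)$ is distributed as $\sum_i\theta_iN_i^2$, where the $N_i$ are independent standard normal and the $\theta_i$ are the nonzero eigenvalues of $A\Sigma/(2\pi H_2)$. These are also the nonzero eigenvalues of the integral operator with kernel $w(\lambda)\Gamma(\lambda,\lambda')$ on $L_2(supp(w))$. By (7.6) and Schur's test,
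$$\max_i|\theta_i|\le C_0\,y\|w\|_\infty/T,\qquad\sum_i\theta_i^2=\iint w(\lambda)w(\lambda')|\Gamma(\lambda,\lambda')|^2\,d\lambda\,d\lambda'\le C_0\,y^2\|w\|_2^2/T .$$
Bernstein's inequality gives $\|\sum_i\theta_i(N_i^2-1)\|_{(n)}\le C_0\{(n\sum_i\theta_i^2)^{1/2}+n\max_i|\theta_i|\}$, and (iii) follows.

(i) Let $u$ satisfy (7.4), and let $b$ be as in Lemma 3.1. Then $T\rho_T(y)$ equals $b\sqrt v$ if $\gamma=0$, and $\min\{\sqrt T,b\sqrt v\}$ if $\gamma>0$. The lemma and the direct bound $|cum_4(u'\underline X)|\le CT$ therefore give

$$|cum_4(u'\underline X)|\le CT^2\rho_T^2(y). \tag{7.7}$$

For centered variables $S_1,S_2$ we have
$$cov(S_1^2,S_2^2)=2\,cov(S_1,S_2)^2+cum(S_1,S_1,S_2,S_2),$$
$$12\,cum(S_1,S_1,S_2,S_2)=cum_4(S_1+S_2)+cum_4(S_1-S_2)-2\,cum_4(S_1)-2\,cum_4(S_2).$$
Take for $S_1$ and $S_2$ the real or imaginary parts of $d_T(\lambda)$ and $d_T(\lambda')$, with $\lambda,\lambda'\in supp(w)$. By (7.6), the four linear forms on the right satisfy (7.4) after division by a constant. So (7.7) shows that $cov(I_T(\lambda),I_T(\lambda'))$ differs from its Gaussian value by at most $C\rho_T^2(y)$. Integration against $w(\lambda)w(\lambda')$ gives (i).

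(ii) We first extend (7.7). Under (7.4),

$$\big(|cum_{2k}(u'\underline X)|/(2k)!\big)^{1/k}\le CT\rho_T(y)\qquad\text{for }2\le k\le3\log T . \tag{7.8}$$

Indeed, $v\ge T^\epsilon$, so Lemma 3.1 covers these orders and $v\ge b^2$. It bounds the left side by $Cb^2(v/b^2)^{1/k}\le Cb\sqrt v$. Moreover, (A3) bounds it by $CT^{1/k}(2k)^{2\gamma}\le C\sqrt T$.

By treating the positive and negative parts of $w$ separately, we may assume $w\ge0$ and $\|w\|_1=1$. Then $A$ is nonnegative definite with diagonal entries at most $1$, and $tr(A\Sigma)\le CTy$ by (7.6).

Let $\underline X^*$ be an independent copy of $\underline X$. Put $\underline Y=\underline X-\underline X^*$, $Q=\underline Y'A\underline Y$ and $\mu=EQ$. Since $E(Q-\mu\mid\underline X)=2\pi H_2(J(w)-EJ(w))$, Jensen's inequality gives
$$2\pi H_2\,\|J(w)-EJ(w)\|_{(n)}\le\|Q-\mu\|_{(n)} .$$

Now let $u\sim N(0,A)$ be independent of $\underline Y$. Then $E_u(u'\underline Y)^{2k}=Q^k(2k)!/(2^kk!)$. For fixed $u$, the odd cumulants of $u'\underline Y$ vanish and the even ones are twice those of $u'\underline X$. Hence we have the identity of formal power series
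$$\sum_{k\ge0}\frac{EQ^k}{k!}s^k=E_u\exp\Big(\sum_{k\ge1}b_k(u)s^k\Big),\qquad b_k(u)=\frac{2^{k+1}cum_{2k}(u'\underline X)}{(2k)!},$$
where the cumulants are taken with $u$ fixed. The variable $b_1(u)=2u'\Sigma u$ has mean $\mu$ and is distributed as $4\pi H_2J^G(w)$.

Put $U^2=\max\{\max_tu_t^2,\ u'\Sigma u/(Ty)\}$. Applying (7.8) to $u/U$, we find $|b_k(u)|\le D^k$ for $2\le k\le n$, where $D=CU^2T\rho_T(y)$. For $j\le n$, the coefficient of $s^j$ in $\exp(\sum_{k\ge2}b_ks^k)$ is thus dominated by that in $\exp(\sum_{k\ge2}D^ks^k)$. Evaluating the latter series at $s=1/(2D)$ bounds this coefficient by $2(2D)^j$. We multiply the identity by $e^{-\mu s}$ and compare the coefficients of $s^n$, which gives
$$E(Q-\mu)^n\le2E_u\sum_{j=0}^n\frac{n!}{(n-j)!}|b_1-\mu|^{n-j}(2D)^j\le2E_u\big(|b_1-\mu|+2nD\big)^n .$$

Finally, $\|\max_tu_t^2\|_{(n)}\le C(n+\log T)$ and $\|u'\Sigma u\|_{(n)}\le Cn\,tr(A\Sigma)$, so that $\|U^2\|_{(n)}\le C\log T$. Altogether,
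$$\|J(w)-EJ(w)\|_{(n)}\le4\|J^G(w)-EJ^G(w)\|_{(n)}+C\rho_T(y)\log^2T,$$
and (ii) follows from (iii). □

**Proof of Lemma 4.1.** We factorize the Laplace transform block by block, in the spirit of [9], after removing its Gaussian part. Let $W_t=V_t-R=\max\{G_t,-R\}$. Call $\{(i-1)T+1,\dots,iT\}$ the $i$-th block, and put $\theta=1/128$. Consider complex numbers $z_t$ that vanish outside the blocks $1,\dots,n$ and satisfy $\sum|z_t|\le\theta R$ on each block. Then $\sum_tz_tG_t=\sum_s\zeta_s\xi_s$ with $|\zeta_s|\le2\theta RT^{-1/2}$. Define
$$\tilde EF=E\Big[F\prod_se^{\zeta_s\xi_s-\zeta_s^2/2}\Big],\qquad D_i=\exp\Big(\sum_{t\in\text{block }i}z_t(W_t-G_t)\Big)-1,$$
$$Z_i=\tilde E\prod_{1\le i'\le i}(1+D_{i'}),\qquad Z_0=Z_{-1}=1 .$$
Then $Z_n=Ee^{\sum z_tW_t}/Ee^{\sum z_tG_t}$. The functional $\tilde E$ is integration against a product of complex measures of total mass one. It therefore factorizes over functions of disjoint sets of the $\xi_s$. The variable $D_i$ involves only the $\xi_s$ from the blocks $i-1$ and $i$.

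Let $G^*$ be the maximum of $|G_t|$ over block $i$. Lévy's inequality, applied in these two blocks, gives $P(G^*>x)\le8e^{-x^2/8}$. Hence $E\exp((G^*)^2/16)\le9$. Since $|D_i|\le e^{\theta RG^*}I(G^*>R)$, it follows that $E|D_i|^4\le9e^{-R^2/32}$.

A product of $q$ consecutive $D_i$ involves at most $2qT$ of the $\xi_s$, and $E|e^{\zeta\xi_s-\zeta^2/2}|^2=e^{|\zeta|^2}$. The $D_i$ with even index are independent, and so are those with odd index. Hölder's inequality with exponents $2,4,4$ gives
$$|\tilde E(D_{i-q+1}\cdots D_i)|\le e^{4q\theta^2R^2}\big(2e^{-R^2/128}\big)^q\le\beta^q,\qquad\beta=e^{-R^2/256}\le1/8,$$
if $R_0$ is large enough.

We expand the product in $Z_i$ and sort the terms by the length of the run of factors $D$ that ends at $i$. This yields
$$Z_i=Z_{i-1}+\sum_{q=1}^i\tilde E(D_{i-q+1}\cdots D_i)\,Z_{i-q-1}.$$
By induction, no $Z_i$ vanishes and $|Z_i/Z_{i-1}-1|\le\sum_{q\ge1}(2\beta)^q\le4\beta\le1/2$. Thus $\log Z_n=\sum_i\log(Z_i/Z_{i-1})$ is analytic in the $z_t$, and

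$$|\log Z_n|\le8n\beta . \tag{7.9}$$

Now consider a tuple $(t_1,\dots,t_k)$. By independence, both cumulants in the lemma vanish unless the occupied blocks are consecutive. Suppose these are the blocks $1,\dots,n$, and that they contain $k_1,\dots,k_n$ of the points. Put $z_t=\sum_{p:\,t_p=t}x_p$. The difference of the two cumulants is the derivative $\partial^k\log Z_n/\partial x_1\cdots\partial x_k$ at zero. We apply Cauchy's inequality, with radius $\theta R/k_i$ for the points in block $i$. By (7.9) the difference is at most
$$8k\beta\,(\theta R)^{-k}\prod_ik_i^{k_i}.$$

There are $T^kk!/\prod_ik_i!$ tuples with these occupation numbers, and $k_i^{k_i}\le e^{k_i}k_i!$. There are $2^{k-1}$ choices of $(k_1,\dots,k_n)$. The sum over all tuples with $1\le\min_pt_p\le T$ is therefore at most $8k\beta\,k!\,(2eT/(\theta R))^k$. By stationarity, this sum is $T$ times the sum in the lemma. □

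**Proof of Theorem 4.1.** *Lower bounds.* We use the two-point method [18, Theorem 2.2]. If the class contains two processes whose values $f(\omega)$ differ by $\Delta$, and the Kullback–Leibler divergence between the two laws of $\underline X$ is at most $C$, then the minimax error is at least $c\Delta$.

(A) *Gaussian processes.* Let $b^m=\min\{y,g_T(y)\}$. Let $\chi\ge0$ be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$. Consider the spectral density $f^0\equiv cy$ and the density $f^1$ obtained by adding to it the periodization of
$$cb^m\{\chi((\lambda-\omega)/b)+\chi((\lambda+\omega)/b)\}.$$
For small $c$, both are at most $y$ and satisfy (A4). Their covariances have absolute sum at most $Cc$, because the Fourier transform of $\chi$ satisfies $\sum_kb|\hat\chi(bk)|\le C$. So the two Gaussian processes belong to $\mathcal P(y)$.

Let $\Sigma_0,\Sigma_1$ be the covariance matrices. The eigenvalues $\theta_i$ of the Toeplitz matrix $\Sigma_0^{-1}\Sigma_1-I$ are nonnegative, and the divergence is
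$$\frac12\sum_i(\theta_i-\log(1+\theta_i))\le\frac14\sum_i\theta_i^2\le CT\int(f^1/f^0-1)^2\le CTb^{2m+1}/y^2\le C .$$
Hence $R_T(y)\ge R_T^G(y)\ge c\min\{y,g_T(y)\}$.

(B) *The case $\gamma=0$.* Put $\ell=\log(e+1/y)$, $q_0=y/(8\ell^2)$, $\eta=\min\{1,(Tq_0)^{-1/2}\}$ and $q_1=q_0(1+\eta)$. For $q\in\{q_0,q_1\}$, let the $Y_t$ be independent, equal to $\pm\ell$ with probability $q/2$ each, and zero otherwise. For $|z|\le1$,
$$|Ee^{zY_t}-1|\le qe^\ell/2\le(e+1)/8<1/2 .$$
Cauchy's inequality gives $|cum_k(Y_t)|\le k!$. Thus $X_t=\min\{1,C_1\}Y_t$ satisfies (A3), and its spectral density is a constant below $y$. The divergence is at most $Tq_0\eta^2/(1-q_0)\le2$. The two spectral densities differ by $cy\eta\asymp\min\{y,\rho_T(y)\}$.

(C) *The case $\gamma>0$.* In (4.1) take $\delta=\min\{y,\rho_T(y)\}$, and let $R$ be either $R_0y/\delta$ or $R_0y/\delta+1$. By (1.2) we have $(y/\delta)^{2+4\gamma}\ge Ty$, and so
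$$T\delta^2\le1,\qquad T\delta/R\le R^{4\gamma}.$$
The process is strictly stationary, with the constant spectral density $\sigma^2\delta\,EV_0/(2\pi)\le C\sigma^2y$. The two values differ by at least $\sigma^2\delta/(4\pi)$.

We verify (A3). Given $\{V_t\}$, the $X_t$ are independent, centered and normal. By the formula for conditional cumulants [1], the odd cumulants vanish and

$$cum(X_{t_1},\dots,X_{t_{2k}})=(\sigma^2\delta)^k\sum\ \prod_{i=1}^kI(t_{p_i}=t_{p_i'})\ cum(V_{t_{p_1}},\dots,V_{t_{p_k}}). \tag{7.10}$$

The sum is over all partitions of $\{1,\dots,2k\}$ into pairs $\{p_i,p_i'\}$, of which there are at most $2^kk!$. We have $\sum_t|cov(G_0,G_t)|=T$, and the higher cumulants of $\{G_t\}$ vanish. For $k\ge2$, Lemma 4.1 therefore gives
$$\delta^k\sum_{t_2,\dots,t_k}|cum(V_{t_1},\dots,V_{t_k})|\le1+k!\,C^kR^{4\gamma k}e^{-R^2/256}\le C^k(k!)^{1+2\gamma}.$$
The last step uses $x^ke^{-x}\le k!$ with $x=R^2/(512\gamma)$. For $k=1$ we have $\delta EV_0\le Cy\le C$. Hence the cumulant sum of order $2k$ is at most
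$$(C\sigma^2)^k(k!)^{2+2\gamma}\le(C\sigma^2)^k((2k)!)^{1+\gamma}.$$
For a small fixed $\sigma$, both processes thus belong to $\mathcal P(y)$.

Replacing $R$ by $R+1$ has the same effect on $\underline X$ as adding $T^{-1/2}$ to each of the $2T-1$ variables $\xi_{2-T},\dots,\xi_T$. The divergence is therefore at most $1$, and $R_T(y)\ge c\delta$. Together, (A), (B) and (C) give all the lower bounds.

*Upper bounds.* Choose a taper and a wavelet satisfying (A1) and (A2) with $r\ge m$. For $j\ge l$ with $2^j\le T$, let $\bar f_j$ be the mean of $f$ over $B_j$, and put $y_j=\bar f_j+L2^{-jm}$.

Let $p(x)=\sum_ip_ix^i$ be the Taylor polynomial of $f(\omega+x)$ of degree $m_0$, so that $|f(\omega+x)-p(x)|\le L|x|^m$. As $f\ge0$, the mean of $|p|$ over $|x|\le a2^{-j}$ is at most $C_0y_j$. All norms on the polynomials of degree at most $r$ are equivalent, and so $|p_i|\le C_0y_j2^{ji}$. For $\lambda\in B_j$ and all $x$ it follows that

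$$f(\lambda+x)\le C_0y_j(1+2^j|x|)^r, \tag{7.11}$$

$$|f(\lambda+x)-f(\lambda)|\le C_0y_j\sum_{i=1}^r(2^j|x|)^i+C_0L(2^{-jm}+|x|^m).$$

By (7.11), condition (3.1) holds with $C_0y_j$ in place of $y$ for every $w$ supported in $B_j$.

Next, $EI_T$ is the convolution of $f$ with the probability density $|H|^2/(2\pi H_2)$. By (7.5), the absolute moment of order $s\le r$ of this density is at most $C_0T^{-s}$. Hence $|EI_T-f|\le C_0(y_j2^j/T+L2^{-jm})$ on $B_j$. Since $K_j$ reproduces polynomials, we obtain

$$|E\tilde f_j(\omega)-f(\omega)|+|E\tilde y_j-\bar f_j|\le C_0\big(y_j2^j/T+L2^{-jm}\big), \tag{7.12}$$

where $\tilde y_j$ is the mean of $I_T$ over $B_j$, as in Section 5.

On $\mathcal P(y)$ the estimator $0$ has error at most $y$. This settles the case $y\le T^{-m}$, in which $g_T(y)\ge y$. Otherwise let $j$ be the largest integer with $2^j\le(T/y^2)^{1/(2m+1)}$. Then $2^j\le T$ and
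$$2^{-jm}\asymp y(2^j/T)^{1/2}\asymp g_T(y)\le y,\qquad y_j\le y+C2^{-jm}\le Cy .$$
By (7.12), the bias of $\tilde f_j(\omega)$ is $O(g_T(y))$. By Proposition 3.1(i), (iii) and (2.2), its variance is $O(g_T^2(y)+\rho_T^2(y))$, and the second term is absent for Gaussian processes. The better of the two estimators attains the asserted bound. □

**Proof of Theorem 5.1.** Put
$$\bar g=(y^2\log T/T)^{m/(2m+1)},\qquad\Delta=\bar g+\rho_T(y)\log^2T,\qquad\eta=T^{-1+\epsilon/2}.$$
Then $\eta\le\min\{y,\rho_T(y)\}$. Let $j_0$ be the largest integer with $2^{j_0}\le(T/(y^2\log T))^{1/(2m+1)}$. For large $T$ we have $l\le j_0\le j_1$ and $\max\{1,\kappa\}\,s_{j_1}\le1$. Moreover, $2^{-j_0m}\asymp ys_{j_0}\asymp\bar g$. In particular, $y\le C\sqrt T\Delta$, and $y_j\le Cy$ for $j_0\le j\le j_1$.

For these $j$ put
$$Z_j=|\tilde f_j(\omega)-f(\omega)|+|\tilde y_j-\bar f_j| ,$$
and let $n$ be the smallest even integer above $2\log T$. We apply Proposition 3.1(ii) to $K_j$ and to the normalized indicator of $B_j$, with $C_0y_j+\eta$ in place of $y$ and $\epsilon/2$ in place of $\epsilon$. Together with (7.12) and (2.2), this gives

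$$\|Z_j\|_{(n)}\le e_j:=C_0s_j\bar f_j+C\Delta . \tag{7.13}$$

Let $\kappa_0=3C_0$, with $C_0$ from (7.13).

By (5.1), $\hat f_j$ is the point of the interval $[\tilde f_j(\omega)-\tau_j,\tilde f_j(\omega)+\tau_j]$ that is nearest to $\hat f_{j-1}$. Hence
$$|\hat f_{j_0}-f(\omega)|\le|\tilde f_{j_0}(\omega)-f(\omega)|+\tau_{j_0}\le Z_{j_0}+\kappa s_{j_0}\bar f_{j_0},$$
and the right side has norm $\|\cdot\|_{(2)}$ at most $C\Delta$. For $j>j_0$ the same description gives
$$|\hat f_j-f(\omega)|\le\max\big\{|\hat f_{j-1}-f(\omega)|,\ |\tilde f_j(\omega)-f(\omega)|-\tau_j\big\}.$$
Since $\kappa s_j\le1$ and $\kappa\ge3C_0$,
$$|\tilde f_j(\omega)-f(\omega)|-\tau_j\le Z_j-\kappa s_j\bar f_j\le(Z_j-3e_j)_++C\Delta .$$
Finally, $e_j\le C\sqrt T\Delta$, and (7.13) yields
$$E(Z_j-3e_j)_+^2\le(3e_j)^{2-n}EZ_j^n\le9e_j^2\,3^{-n}\le C\Delta^2/T .$$
Summing over the $O(\log T)$ scales, we obtain $\|\hat f(\omega)-f(\omega)\|_{(2)}\le C\Delta$.

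For Gaussian processes the same proof applies with $\eta=0$ and $\Delta=\bar g$, using Proposition 3.1(iii). The lower restriction on $y$ is then needed only to ensure $j_0\le j_1$, for which $y\ge T^{-m+\epsilon}$ suffices. □
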